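# A Short Proof of the Equilibrium Theorems for Binary Privacy Signaling Games with Symmetric Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the game of Stavrou, Sarıtaş and Skoglund in which an encoder sends one bit to convey a public bit and conceal a private bit, while a decoder estimates both. Under their symmetry assumption on the encoder, we give a short proof of their Stackelberg and Nash theorems that needs no derivatives and no payoff table. The first theorem follows from comparing an arbitrary encoder with two explicit ones, and the second from averaging two deviations. When utility and privacy conflict, the proof also gives the optimal committed encoders in closed form and the exact privacy weight at which they change. Two clauses of the original statements are false if read literally, and we prove them in the form argued in the original appendices. The claim for small privacy weights does not extend to the decoder of the private bit. The nonexistence claim holds for pure Nash equilibria, and indeed for all informative ones, but not for babbling equilibria.

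## I. Introduction

Data released for one purpose often allow inferences that their owner did not intend. A sender who anticipates this must weigh the value of being understood against the cost of being profiled, whereas the receiver gains from both. Privacy signaling games model this disagreement. Their smallest instance, with one public bit, one private bit and one transmitted bit, was analyzed by Stavrou, Sarıtaş and Skoglund [1]. Their main result describes its Stackelberg and Nash equilibria [1, Theorems 3.1 and 3.2]. The purpose of this paper is to prove that result more simply.

### A. Motivational Example

An employee's calendar shows her manager a single flag, busy or free. She wants the flag to reflect her availability, but does not want the manager to guess whether she has a medical appointment. If appointments are rare even on busy mornings, the manager's best guess is always "no appointment", and an honest flag costs her nothing. If most busy mornings are appointments, an honest flag improves the guess, and she must decide whether to randomize it. These are the two regimes of the game.

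### B. Literature review

Strategic communication goes back to Crawford and Sobel [2], and its version with a committed sender to Kamenica and Gentzkow [3]. Senders with privacy concerns are treated in [4]–[6]. In particular, [4] records that the uninformative, or babbling, equilibria of cheap talk also occur in privacy games. The present setup was introduced for Gaussian sources in [7]. The need for a committed sender to randomize over finite alphabets, with expected-utility payoffs, is studied in [8].

Several works solve related privacy–utility tradeoffs. In [9], both privacy and utility are guessing probabilities and the mechanism sees only the public variable; the binary case splits into the same two regimes as here. In [10], mutual information is maximized under a piecewise linear privacy constraint by passing to extreme points. A mechanism that perturbs the public variable only when it equals the private one appears in [11], for symmetric sources and different criteria.

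The only earlier proof of the binary equilibrium theorems that we know is that of [1]. It expands the mutual information in the policy parameters and establishes convexity through Hessians and Jacobians. It then derives the best responses of both players and inspects a $4\times4$ bimatrix game. Small and large privacy weights are handled by a qualitative dominance argument.

### C. Contributions

For symmetric encoders, as assumed in [1], and for every prior:

1. We derive the Stackelberg theorem from one comparison inequality. In the conflict regime it also yields the threshold weight and the optimal encoders (Theorem 3.1).
2. We derive the Nash theorem without computing the encoder's best response. In the conflict regime the argument excludes all informative equilibria, randomized ones included (Theorem 3.2).
3. We identify two clauses of [1] that cannot hold literally, and give counterexamples (Remark 3.1).

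No lemma of [1] is assumed. From information theory we use only the chain rule and the nonnegativity of entropy and mutual information, with their equality cases [12, Ch. 2].

## II. Problem Formulation and Preliminaries

The private bit $\mathbf x$ and the public bit $\mathbf y$ take the values $(\mathbf x,\mathbf y)=(0,0),(0,1),(1,0),(1,1)$ with probabilities $a,b,c,d$, any of which may vanish. The encoder observes both and sends a bit $\mathbf z$. From $\mathbf z$ alone, the decoder produces bits $\hat{\mathbf x}$ and $\hat{\mathbf y}$. For a privacy weight $\rho>0$, the encoder and the decoder maximize, respectively,

$$J^e=I(\mathbf y;\hat{\mathbf y})+\rho\,\mathbf P(\hat{\mathbf x}\ne\mathbf x),\qquad J^d=I(\mathbf y;\hat{\mathbf y})-\mathbf P(\hat{\mathbf x}\ne\mathbf x).$$

The error probability is the expected Hamming distortion used in [1].

In a *Nash equilibrium*, each player's policy is a best response to the other's. In a *Stackelberg equilibrium*, the decoder answers every encoder with a best response, and the encoder maximizes the resulting $J^e$ [13]. We call an equilibrium *informative* if $I(\mathbf y;\mathbf z)>0$.

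Put

$$H\triangleq H(\mathbf y),\qquad m\triangleq\min\{a+b,\,c+d\},\qquad \eta\triangleq\min\{a+d,\,b+c\}.$$

Thus $m\le\frac12$ is the error of the best constant guess of $\mathbf x$, and any guess independent of $\mathbf x$ errs with probability at least $m$. The number $\eta$ is the error of the better of the guesses $\mathbf y$ and $1-\mathbf y$. We call $\eta<m$ the *conflict regime*. In it, $\mathbf y$ cannot be independent of $\mathbf x$, so

$$\eta<m\quad\Longrightarrow\quad H\ge I(\mathbf x;\mathbf y)>0. \tag{1}$$

## III. Main Results

Policies may be randomized, and we keep the parameters of [1]. The encoder sends $\mathbf z=0$ with probabilities $\kappa_1,\dots,\kappa_4$ at the four source values, in the order above. Given $\mathbf z=0,1$, the decoder sets $\hat{\mathbf y}=0$ with probabilities $\delta_1,\delta_2$, and $\hat{\mathbf x}=0$ with probabilities $\epsilon_1,\epsilon_2$.

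**Assumption 3.1** (Symmetric encoder [1]). $\kappa_3=1-\kappa_2$ and $\kappa_4=1-\kappa_1$.

An encoder is then a point $\kappa=(\kappa_1,\kappa_2)\in[0,1]^2$. It sends $\mathbf z=\mathbf x$ with probability $\kappa_1$ when $\mathbf x=\mathbf y$, and with probability $\kappa_2$ otherwise. The deterministic encoders $(1,0),(0,1),(1,1),(0,0)$ send $\mathbf y,\ 1-\mathbf y,\ \mathbf x,\ 1-\mathbf x$. We call the first two *revealing*. The *complement* $(1,1)-\kappa$ of $\kappa$ sends $1-\mathbf z$ in place of $\mathbf z$. Define

$$\theta\triangleq\mathbf P(\mathbf z=\mathbf x)=\kappa_1(a+d)+\kappa_2(b+c),$$

$$I(\kappa)\triangleq I(\mathbf y;\mathbf z)\le H,\qquad D(\kappa)\triangleq\min\{m,\theta,1-\theta\}\le m. \tag{2}$$

A revealing encoder has $I(\kappa)=H$ and $D(\kappa)=\min\{m,\eta\}$.

We need two elementary lemmas.

**Lemma 3.1** (Best response: decoder). A decoder is a best response to $\kappa$ if and only if $I(\mathbf y;\hat{\mathbf y})=I(\kappa)$ and $\mathbf P(\hat{\mathbf x}\ne\mathbf x)=D(\kappa)$. The encoder then receives

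$$V(\kappa)\triangleq I(\kappa)+\rho D(\kappa).$$

The rules $\hat{\mathbf y}=\mathbf z$ and $\hat{\mathbf y}=1-\mathbf z$ meet the first condition, and no other rule does if $I(\kappa)>0$.

*Proof:* See Appendix A. ∎

**Lemma 3.2** (Binary channels). Let $H>0$. For $p=(p_0,p_1)\in[0,1]^2$, let $f(p)$ be the value of $I(\mathbf y;\mathbf z)$ when the crossover probabilities are $\mathbf P(\mathbf z\ne\mathbf y\mid\mathbf y=i)=p_i$. Then $f$ is convex. Moreover, if $q\le p$ coordinatewise, $q\ne p$ and $p_0+p_1\le1$, then $f(p)<f(q)$.

*Proof:* See Appendix B. ∎

Both theorems refer to the following strategies:

$$\begin{aligned}
&\mathbf z=\mathbf y\ \text{ or }\ \mathbf z=1-\mathbf y &&\text{(encoder)},\\
&\hat{\mathbf y}=\mathbf z\ \text{ or }\ \hat{\mathbf y}=1-\mathbf z &&\text{(public decoder)},\\
&\hat{\mathbf x}\equiv\text{a most likely value of }\mathbf x &&\text{(private decoder)}.
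\end{aligned}\tag{3}$$

**Theorem 3.1** (Stackelberg). Let Assumption 3.1 hold.

(i) If $m\le\eta$, the strategies (3) are a Stackelberg equilibrium for every $\rho>0$.

(ii) If $\eta<m$, set

$$t^*\triangleq\frac{m-\eta}{1-\eta},\qquad
\kappa^*\triangleq\begin{cases}(1-t^*,\,0)&\text{if }\eta=b+c,\\ (0,\,1-t^*)&\text{if }\eta=a+d,\end{cases}\qquad
\rho^*\triangleq\frac{H-I(\kappa^*)}{m-\eta}.$$

Then $\rho^*>0$, and the following are Stackelberg equilibria.

- For $\rho\le\rho^*$: the encoder and the public decoder of (3), with $\hat{\mathbf x}$ the better of the guesses $\mathbf z$ and $1-\mathbf z$.
- For $\rho\ge\rho^*$: the encoder $\kappa^*$ or its complement, with both decoders of (3). These encoders have $\theta=1-m$ and $\theta=m$, so they lie on the boundary of the region $m\le\theta\le1-m$.

For $\rho\ne\rho^*$ there is no other optimal encoder, up to changes on source values of probability zero.

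*Proof:* See Appendix C. ∎

**Theorem 3.2** (Nash). Let Assumption 3.1 hold, and let $\rho>0$.

(i) If $m\le\eta$, the strategies (3) are a Nash equilibrium.

(ii) If $\eta<m$, no Nash equilibrium is informative. In particular, none has a deterministic encoder, so there is no pure Nash equilibrium.

*Proof:* See Appendix D. ∎

**Remark 3.1** (Technical comments).

**(TC1)** The condition $m\le\eta$ says that the least of $a+b$, $c+d$, $a+d$, $b+c$ is one of the first two. The region $m\le\theta\le1-m$ is the set where $\theta$ lies between $a+b$ and $c+d$. Hence the theorems above contain [1, Theorems 3.1 and 3.2], apart from the two false readings below. No prior needs to be excluded.

**(TC2)** For $\eta<m$ and small $\rho$, the statement of [1, Theorem 3.1] retains all of (3). The private decoder cannot be retained: against a revealing encoder the constant guess has error $m$, whereas error $\eta<m$ is available. The argument in [1, Appendix D] concerns the encoder, and [1, Remark 3.2] itself gives the error as $\eta$. This is the version proved here.

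**(TC3)** For $\eta<m$, the statement of [1, Theorem 3.2] denies the existence of any Nash equilibrium, while [1, Appendix E] concludes only that there is no pure one. Some restriction is necessary. Take $\kappa=(\frac12,\frac12)$, a constant $\hat{\mathbf y}$, and the private decoder of (3). Then $\mathbf z$ is independent of the source and the decoder ignores it, so neither player can gain by deviating. This babbling equilibrium exists for every prior. Theorem 3.2(ii) proves the conclusion of that appendix and extends it to all informative equilibria.

**Remark 3.2** (Connection to similar work). The formula for $D(\kappa)$, the optimality of $\hat{\mathbf y}=\mathbf z$ and the idea of using convexity are already in [1]. Our lemmas are standard facts, proved here for completeness: data processing and convexity in the channel [12, Theorems 2.8.1 and 2.7.4], and a binary instance of Blackwell's comparison of experiments [14]. What replaces the analysis of [1] is the bound (6) in Appendix C and the pair of deviations in Appendix D.

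## IV. Numerical Results

We evaluate the formulas on the prior simulated in [1], namely $(a,b,c,d)=(0.3,0.1,0.2,0.4)$. No proof depends on this section. Here $H=1$ bit, $m=0.4$ and $\eta=0.3$, so $t^*=\frac17$ and $\kappa^*=(\frac67,0)$. With $H_b$ the binary entropy function,

$$I(\kappa^*)=H_b\!\left(\tfrac{18}{35}\right)-\tfrac12H_b\!\left(\tfrac{3}{35}\right)-\tfrac12H_b\!\left(\tfrac{4}{35}\right)\approx0.532,\qquad \rho^*\approx4.68.$$

At $\rho=2$, a revealing encoder earns $1.6$ and $\kappa^*$ earns about $1.33$. At $\rho=20$, they earn $7$ and about $8.53$. This agrees with [1, Fig. 5], which reports a revealing optimum at the first weight and a randomized one at the second.

## V. Conclusion and Future Research

For symmetric encoders, both theorems turn on whether the payoff $H+\rho m$ can be attained against a best-responding decoder. When it can, a revealing encoder attains it with or without commitment. When it cannot, no Nash equilibrium is informative, and a committed encoder need only choose between two explicit policies.

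In the proof of Theorem 3.1(ii), symmetry reduces the search to a single segment of encoders. It would be interesting to find equally short reductions for unrestricted encoders and for larger alphabets.

## Appendix A: Proof of Lemma 3.1

The two terms of $J^d$ are controlled separately by $\delta$ and $\epsilon$. The error probability is affine in $\epsilon$, so it is minimized by one of the deterministic rules $\hat{\mathbf x}=0,\ 1,\ \mathbf z,\ 1-\mathbf z$. The best of these has error $D(\kappa)$.

Since $\mathbf y-\mathbf z-\hat{\mathbf y}$ is a Markov chain, the chain rule gives

$$I(\kappa)=I(\mathbf y;\hat{\mathbf y})+I(\mathbf y;\mathbf z\mid\hat{\mathbf y}).$$

So the maximum of $I(\mathbf y;\hat{\mathbf y})$ is $I(\kappa)$, attained by $\hat{\mathbf y}=\mathbf z$ and by $\hat{\mathbf y}=1-\mathbf z$.

Any other rule outputs some value $j$ with positive probability from both values of $\mathbf z$. Suppose that such a rule is optimal and that $I(\kappa)>0$. Then both values of $\mathbf z$ occur and $I(\mathbf y;\mathbf z\mid\hat{\mathbf y})=0$, so

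$$\mathbf P(y\mid\mathbf z=i)=\mathbf P(y\mid\mathbf z=i,\hat{\mathbf y}=j)=\mathbf P(y\mid\hat{\mathbf y}=j),\qquad i=0,1.$$

Thus $\mathbf y$ and $\mathbf z$ are independent, a contradiction. ∎

## Appendix B: Proof of Lemma 3.2

Let a coin $\mathbf w$, independent of $\mathbf y$ and of any bias, select which of two channels produces $\mathbf z$. Then $I(\mathbf y;\mathbf z)\le I(\mathbf y;\mathbf z,\mathbf w)=I(\mathbf y;\mathbf z\mid\mathbf w)$, which is convexity.

The function $f$ vanishes exactly where the two crossover probabilities sum to $1$, since this is the condition for independence. In particular, $f(q)>0$. The ray from $q$ through $p$ reaches a point $r\ge p$ with $r_0+r_1=1$, so $r\in[0,1]^2$ and $f(r)=0$. Writing $p=\mu q+(1-\mu)r$ with $0\le\mu<1$, we get $f(p)\le\mu f(q)<f(q)$. ∎

## Appendix C: Proof of Theorem 3.1

By Lemma 3.1, the committed encoder maximizes $V$.

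(i) By (2), $V\le H+\rho m$. A revealing encoder attains this bound because $\min\{m,\eta\}=m$. The decoders in (3) are a best response to it by Lemma 3.1.

(ii) Relabeling $\mathbf y$ exchanges $a+d$ with $b+c$ and $\kappa_1$ with $\kappa_2$. We may therefore assume $\eta=b+c=\mathbf P(\mathbf x\ne\mathbf y)$. By (1), both values of $\mathbf y$ occur. Put $v_i\triangleq\mathbf P(\mathbf x=\mathbf y\mid\mathbf y=i)$, so that $v=(v_0,v_1)\ne0$. For any encoder $\kappa$, with $t\triangleq1-\kappa_1$, the crossover probabilities and the error of the guess $\mathbf z$ are

$$p_i=tv_i+\kappa_2(1-v_i),\qquad 1-\theta=(1-\eta)t+\eta(1-\kappa_2). \tag{4}$$

*The two candidates.* A revealing encoder has $V=H+\rho\eta$. By (4), $\kappa^*$ has $p=t^*v$ and $1-\theta=m$, so $D(\kappa^*)=m$ and $V(\kappa^*)=I(\kappa^*)+\rho m$. Since $0<t^*\le m\le\frac12$, Lemma 3.2 gives $I(\kappa^*)=f(t^*v)<f(0)=H$. Hence $\rho^*>0$.

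*The comparison.* Take any $\kappa$. Complementing it preserves $I$ and $D$ and replaces $p$ by $(1,1)-p$, so we may assume $p_0+p_1\le1$. Let $\lambda\triangleq\min\{1,t/t^*\}$. By (4), $p\ge\lambda t^*v$. Lemma 3.2 and (4) now give

$$\begin{aligned}
I(\kappa)&=f(p)\le f(\lambda t^*v)\le(1-\lambda)H+\lambda I(\kappa^*),\\
D(\kappa)&\le\min\{m,\ \eta+(1-\eta)t\}=(1-\lambda)\eta+\lambda m.
\end{aligned}\tag{5}$$

Therefore

$$V(\kappa)\le(1-\lambda)\,(H+\rho\eta)+\lambda\,\big(I(\kappa^*)+\rho m\big). \tag{6}$$

So the better of the two candidates is optimal, and so is its complement. The payoff of $\kappa^*$ minus that of a revealing encoder is $(m-\eta)(\rho-\rho^*)$, which gives the threshold. The stated decoders are best responses by Lemma 3.1.

*Uniqueness.* If $\kappa$ is optimal, (6) forces $\lambda=0$ when $\rho<\rho^*$ and $\lambda=1$ when $\rho>\rho^*$. It also forces equality in (5), so $p=\lambda t^*v$ by Lemma 3.2. By (4), this means $t=\lambda t^*$, and $\kappa_2=0$ unless $\eta=0$. In the latter case $\kappa_2$ acts only on source values of probability zero. ∎

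## Appendix D: Proof of Theorem 3.2

(i) The decoders in (3) are a best response to a revealing encoder by Lemma 3.1. Against them, every encoder has error probability $m$ and so earns at most $H+\rho m$. A revealing encoder earns exactly this.

(ii) Let $\kappa$ be the encoder of an informative Nash equilibrium. By Lemma 3.1, it earns $V(\kappa)$, and $\hat{\mathbf y}$ is $\mathbf z$ or $1-\mathbf z$.

Keep the decoder fixed and consider the two deviations $\mathbf z=\mathbf y$ and $\mathbf z=1-\mathbf y$. Each gives $I(\mathbf y;\hat{\mathbf y})=H$. The average of their error probabilities is the error obtained when an independent fair coin chooses between them. In that case $\mathbf z$, and hence $\hat{\mathbf x}$, is independent of $\mathbf x$, so the average is at least $m$. One of the two deviations therefore earns at least $H+\rho m$.

Thus $V(\kappa)\ge H+\rho m$, and (2) forces $I(\kappa)=H$ and $D(\kappa)=m$. The first equality makes the nonconstant bit $\mathbf y$ a function of the bit $\mathbf z$, so $\mathbf z=\mathbf y$ almost surely or $\mathbf z=1-\mathbf y$ almost surely. But then $D(\kappa)=\eta<m$, a contradiction.

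Finally, a deterministic encoder has $I(\kappa)=H$ or $I(\kappa)=I(\mathbf x;\mathbf y)$. Both are positive by (1), so an equilibrium with such an encoder would be informative. ∎
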